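# Achievable Margins in Maximum Margin Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum margin planning seeks costs under which a demonstrated path beats each rival by an amount proportional to their disagreement. We ask how large this margin can be when one cost map must serve many starts and goals. Independent tie-breaking noise guarantees only a margin inversely proportional to the path length. We show that on every undirected map with $n$ states, any costs of bounded ratio can be changed by at most 1% so that 99% of the tasks, under any given distribution, have margin $n^{-o(1)}$. On grids and other maps of bounded doubling dimension the margin is $1/\mathrm{polylog}\,n$. The construction takes polynomial time and yields an isolation lemma for shortest paths with subpolynomial weights. We also prove that a logarithmic loss is unavoidable on grids, and that a polynomial loss is unavoidable on directed acyclic maps.

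## 1. Introduction

In "maximum margin planning" (MMP), a learner adjusts a planner's costs until the teacher's paths win by a margin that grows with the loss of the alternative (Ratliff et al., 2006). The online guarantee stated for MMP assumes a weight vector $w^*$ that meets every such constraint without slack. It depends on $\|w^*\|$ and has no explicit dependence on the size of the map.

It is not clear that a $w^*$ of moderate size exists, even with unlimited features. A single path is easily given a margin by lowering the costs along it. A robot, however, uses one map for many tasks, and a discount that helps one task can create a near tie for another. Moreover, a long path must win by a fixed percentage against detours of every length at every location. Random tie-breaking, the best general method we know of, gives a path of $H$ steps a margin of only about $1/H$. We ask whether this decay is inherent, and whether avoiding it requires changing the teacher's preferences.

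This work makes three contributions. First, we prove that on undirected maps the decay can be almost removed, arbitrarily close to any prescribed costs of bounded ratio. A correlated perturbation, chosen without knowing the task, gives margin $\exp(-O(\sqrt{\log n\log\log n}))$ in general and $1/\mathrm{polylog}\,n$ on grids. Second, we show that the size of the map cannot be eliminated. On an $L\times L$ grid with features of norm at most one, fitting all starts requires $\|w^*\|=\Omega(L)$. Fitting a constant fraction requires costs of order $\log L$, and this order is attained. Finally, we exhibit directed acyclic maps on which all costs of bounded ratio leave 99% of the tasks with margin $O(H^{-1/2})$. Related work and open questions are discussed in Section 5.

## 2. Preliminaries

A *map* is a simple graph $(V,E)$ with $n\ge3$ states. It is connected and undirected except in Section 4.2. We write $d$ for the distance in steps and $\mathrm{Ball}(x,r)$ for its closed balls. The map has *doubling dimension* at most $D$, where $D\ge1$, if every ball is covered by $2^D$ balls of half the radius.

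A *task* is a start and a goal $(s,t)$. Paths are simple and are identified with their edge sets, and $P[x,y]$ denotes a subpath. Costs are positive functions on $E$. A *$c$-geodesic* is a path of least $c$-cost between its ends.

### 2.1. Loss-functions and Margins

For a path $P$ and a walk $Q$ with the same ends, let $\mathcal L_P(Q)$ count the visits of $Q$ to states off $P$. This is the basic loss of Ratliff et al. (2006). Costs $w$ *fit* a task if some path $P$ for it satisfies the MMP constraint without slack:

$$w(Q)\ge w(P)+\mathcal L_P(Q)\quad\text{for all walks }Q\text{ from }s\text{ to }t.\tag{1}$$

When features have norm at most one, no cost exceeds $\|w^*\|$. We therefore want to satisfy (1) with small costs.

It is convenient to use a scale-free version. A path $P$ has *margin* $\gamma\ge0$ under $c$ if

$$c(Q\setminus P)\ge e^{\gamma}\,c(P\setminus Q)\quad\text{for all paths }Q\text{ with the same ends.}\tag{2}$$

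A task has margin $\gamma$ if one of its paths does. If $\gamma>0$, that path is the unique geodesic.

Suppose $1\le c\le C$ and (2) holds with $0<\gamma\le1$. Then $w=\coth(\gamma/2)\,c$ satisfies

$$1<w\le 3C/\gamma,\qquad w(Q)-w(P)\ge|P\triangle Q|\ge\mathcal L_P(Q)\tag{3}$$

for all paths $Q$. Erasing a loop from a walk lowers its $w$-cost at least as much as its loss, so $w$ fits the task. The loss-augmented costs also remain positive, as A* requires.

### 2.2. Perturbations

Fix costs $c:E\to[1,C]$ and a tolerance $1/n\le\epsilon\le1/2$. Constants in $O(\cdot)$ depend only on $C$. Put

$$\lambda=\lceil2C\rceil,\quad \Lambda=11\lambda^2,\quad J=\lceil\log_2n\rceil+1,\quad \delta=\frac{\epsilon}{4J},\quad \sigma=\frac{\delta}{32\lambda}.$$

We compare costs by the pseudometric

$$\rho(c',c'')=\max_e\ln\frac{c''(e)}{c'(e)}-\min_e\ln\frac{c''(e)}{c'(e)}.$$

Thus $\rho(c',c'')\le a$ means that $c'\le c''\le e^ac'$ after rescaling $c''$. Such a change lowers a margin by at most $a$.

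Call a path $P$ *taut* if $|P[x,y]|\le\lambda\,d(x,y)$ for all $x,y$ on $P$. If $\rho(c,c')\le\epsilon$, the values of $c'$ have ratio at most $\lambda$, so every $c'$-geodesic is taut.

## 3. Efficient Construction of Margins

Independent noise performs badly because a path contains $H$ separately perturbed edges, each of which may cause a near tie. We will instead build a dictionary of paths such that every geodesic is a union of few entries, and add noise to the entries. The difficulty is that the *exact* geodesics must keep this form *after* the noise is added.

We first choose a sparse system of landmarks (Section 3.1). We then lay slightly cheaper roads between them, which forces geodesics through a few hubs (Section 3.2). Last, we give the routes between hubs a margin, so that the noise cannot move them (Section 3.3).

### 3.1. Scaffolds

A *scaffold* $\mathcal S$ is a family of sets of two to four states, closed under taking subsets of size at least two. The *zone* of $S\in\mathcal S$ is

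$$Z(S)=\{x: d(x,S)\le\Lambda\operatorname{diam}S\}.$$

A path from $y$ to $z$ *passes* the pair $\{u,v\}\in\mathcal S$ if $d(y,u)$ and $d(z,v)$ are at most $\sigma d(u,v)$.

Let $y,z,y',z'$ occur in this order on a path $P$. If $P[y,z]$ passes $p$, $P[y',z']$ passes $p'$, and $p\cup p'\in\mathcal S$, we call the middle part $P[z,y']$ a *span*.

We call $\mathcal S$ an *$(R,h)$-scaffold*, for integers $R,h\ge1$, if

- every state lies in at most $R$ zones, and
- every taut path is covered by at most $h$ of its spans and single edges.

**Lemma 1. Existence of scaffolds.**

*(a) A map of doubling dimension at most $D$ has a scaffold with $R=J\sigma^{-O(D)}$ and $h=2J+4$.*

*(b) For each integer $k\ge1$, every map has a scaffold with $R=k\lceil4n^{1/k}\ln n\rceil^4$ and $h=(O(J/\sigma))^k$.*

*Proof.* (a) For $r=1,2,4,\dots,2^{J-1}$, let $N_r$ be a maximal set of states with pairwise distances greater than $\sigma r/(2\lambda)$. Let $\mathcal S$ contain the subsets of $N_r$ of size two to four and diameter at most $5r$. If $x$ is in the zone of such a set, the set lies in $\mathrm{Ball}(x,5(\Lambda+1)r)$. This ball contains $\sigma^{-O(D)}$ points of $N_r$, which gives $R$.

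Let $P=(x_0,\dots,x_\ell)$ be taut. If $\ell<4$, use single edges. Otherwise, for each power of two $r\le\ell/4$, put $b=\min(4r,\ell-r)$. Let $u,v,u',v'$ be points of $N_r$ nearest to $x_r,x_{2r},x_b,x_{b+r}$. Their diameter is at most $5r$, and tautness gives $d(u,v),d(u',v')\ge r/(2\lambda)$. Hence $P[x_{2r},x_b]$ is a span. These spans cover $P$ from $x_2$ to its midpoint. Repeat from the other end and add four single edges.

(b) Let $M=\lceil4n^{1/k}\ln n\rceil$. We choose $V=A_0\supseteq A_1\supseteq\dots\supseteq A_k=\emptyset$ so that any ball missing $A_{i+1}$ contains at most $M$ points of $A_i$.

If $|A_i|\le M$, take $A_{i+1}=\emptyset$. Otherwise sample $\lfloor|A_i|n^{-1/k}\rfloor$ points of $A_i$ with replacement. A ball with more than $M$ points of $A_i$ is missed with probability less than $\exp(-Mn^{-1/k}/2)\le n^{-2}$. There are at most $n^2$ balls, so some sample works. Since $|A_{k-1}|\le n^{1/k}\le M$, the sequence ends as required.

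Put $\Lambda_1=2\Lambda+1$. Let $\mathcal S$ contain, for each $i<k$, the sets $S\subseteq A_i$ of size two to four with $d(S,A_{i+1})>\Lambda_1\operatorname{diam}S$. Fix $x$ and $i$. Among the level-$i$ sets whose zones contain $x$, choose one of largest diameter $\Delta$, and let $u$ be its point nearest $x$. All these sets lie in $\mathrm{Ball}(u,\Lambda_1\Delta)$, which misses $A_{i+1}$. So there are at most $M^4$ of them, which gives $R$.

For the covering bound, put $\Lambda_2=2\Lambda_1+1$ and $K=1+\lceil3\lambda(\Lambda_2+1)/\sigma\rceil$. For each $r=1,2,4,\dots,2^{J-1}$, cut a taut path $P$ into consecutive *blocks of size $r$*, each with $r$ edges except possibly the last. A block $I$ of size $r$ is *$i$-marked* if $d(I,A_i)\le\Lambda_2r$.

We claim that a block which is not $i$-marked is covered by $h_i=(5JK)^i$ spans and edges. This is vacuous for $i=0$. For $i=k$ it proves the lemma, because $P$ itself is such a block.

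Let $I$ have size $r_0$ and not be $(i+1)$-marked. By induction we may assume it is $i$-marked. For each size $r\le r_0$, list its $i$-marked sub-blocks $I_1,\dots,I_q$ in order.

Suppose $q>2K$. Let $y,z,y',z'$ be the first states of $I_1,I_{K+1},I_{q-K+1},I_q$. Choose points $u,v,u',v'$ of $A_i$ within $(\Lambda_2+1)r$ of them, and call this set $S$. By tautness,

$$d(u,v),\ d(u',v')\ \ge\ (K-1)r/\lambda-2(\Lambda_2+1)r\ \ge\ (\Lambda_2+1)r/\sigma .$$

Also $r_0\ge qr\ge2(\Lambda_2+1)r$. Hence $\operatorname{diam}S\le2r_0$ and $d(S,A_{i+1})>\Lambda_2r_0-r_0/2>2\Lambda_1r_0$. Thus $S\in\mathcal S$ and $P[z,y']$ is a span.

At each size, therefore, at most one span covers all the $i$-marked sub-blocks apart from at most $2K$ exceptions. Given an edge of $I$, consider the smallest $i$-marked sub-block containing it. If that block is not exceptional, the edge is covered by a span. If it is exceptional, then either it has size one, or the edge lies in a half of it that is not $i$-marked. So $J(1+4Kh_i)\le h_{i+1}$ pieces cover $I$. □

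Fix an $(R,h)$-scaffold and set $a=\delta/(12\lambda R^3)$.

### 3.2. Roads and Hubs

**Lemma 2. Hubs that survive perturbation.** *There are costs $c_1$ with $\rho(c,c_1)\le\epsilon/2$, and for each pair $p\in\mathcal S$ a set $H_p$ of at most $73\lambda^2R^3$ states within distance $3\lambda\operatorname{diam}p$ of $p$, with the following property. Whenever $\rho(c_1,c')\le a$, every $c'$-geodesic that passes $p$ contains a state of $H_p$.*

*Proof.* We raise all costs gradually, and freeze one geodesic for each pair at a scheduled time.

*The schedule.* The *scale* of a pair $q\in\mathcal S$ is $j(q)=\lfloor\log_2\operatorname{diam}q\rfloor$. Two pairs of equal scale *conflict* if each lies in the zone of the other. A pair conflicts with at most $R-1$ others, so we can assign colors $\chi(q)\in\{0,\dots,R-1\}$ that differ on conflicting pairs. Set

$$\tau_q=2\delta(J-1-j(q))+\chi(q)\delta/R .$$

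In order of these times, let the *road* $Q_q$ be a $c^{\tau_q}$-geodesic joining the two states of $q$, where

$$c^\tau(e)=c(e)\exp(\min(\tau,\tau_e)).$$

Here $\tau_e$ is the earliest time of a road containing $e$, or $2\delta J=\epsilon/2$ if there is none. This is well defined because $c^\tau$ depends only on roads earlier than $\tau$. Put $c_1=c^{\epsilon/2}$. All roads are taut, $1\le c^\tau\le c_1\le\lambda$, and $c_1=c^{\tau_q}$ on $Q_q$.

*A comparison inequality.* Rescale $c'$ so that $c_1\le c'\le e^ac_1$. Let $X$ be a $c'$-geodesic whose ends are within $b$ steps of states $x,x'$ on $Q_q$. Optimality of $X$, and then of $Q_q[x,x']$, gives

$$e^{-a}c_1(X)\le c^{\tau_q}(Q_q[x,x'])+2\lambda b\le c^{\tau_q}(X)+4\lambda b.$$

Since $c_1(e)-c^\tau(e)\ge(\tau_e-\tau)_+$, it follows that

$$\sum_{e\in X}(\tau_e-\tau_q)_+\le a\lambda|X|+4\lambda b.\tag{4}$$

*The hubs.* Fix $p=\{u,v\}$ and put $\ell=d(u,v)$. Let $\mathcal R$ be the set of pairs of scale at least $j(p)$ whose roads meet $\mathrm{Ball}(u,3\lambda\ell)$. Both states of any $q\in\mathcal R$ are within $3\lambda\ell+\lambda\operatorname{diam}q\le7\lambda\operatorname{diam}q$ of $u$. Hence $u\in Z(q)$, and so $|\mathcal R|\le R$. Since $21\lambda\le\Lambda$, any two members of $\mathcal R$ of equal scale conflict. The times of distinct members therefore differ by at least $\delta/R$.

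On the road of each $q\in\mathcal R$, select every $\lceil\ell/(12R^2)\rceil$-th state. Let $H_p$ consist of the selected states in $\mathrm{Ball}(u,3\lambda\ell)$. By tautness, a road's visits to this ball lie on a subpath of at most $6\lambda^2\ell$ edges. Thus $|H_p|\le R(72\lambda^2R^2+1)$.

*Geodesics meet the hubs.* Let $X$ be a $c'$-geodesic passing $p$. Then $\ell/2\le|X|\le2\lambda\ell$, and $X$ lies in $\mathrm{Ball}(u,3\lambda\ell)$. Say that $q\in\mathcal R$ *owns* $e\in X$ if $e\in Q_q$ and $\tau_e=\tau_q$. An unowned edge has

$$\tau_e\ge2\delta(J-j(p))\ge\tau_q+\delta\quad\text{for all }q\in\mathcal R.$$

By (4) with $q=p$ and $b=\sigma\ell$, at most $|X|/12+\ell/8\le|X|/2$ edges are unowned.

Cut $X$ at its first and last state on the road of each member of $\mathcal R$ that it meets. This leaves at most $3R$ pieces. So some $q$ owns at least $|X|/(6R^2)$ edges of a single piece $Y$.

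No edge of $Y$ is owned by a pair $q'$ earlier than $q$. Otherwise all of $Y$ would lie between the first and last states of $X$ on $Q_{q'}$. Applying (4) to that subpath, with $q'$ and $b=0$, would give $(\delta/R)\,|X|/(6R^2)\le a\lambda|X|$, contrary to the choice of $a$.

Every edge of $Y\setminus Q_q$ therefore has $\tau_e\ge\tau_q+\delta/R$. If a nonempty run of such edges had both ends on $Q_q$, then (4) would give $\delta/R\le a\lambda$, which is again false. Hence the edges of $Y\cap Q_q$ form a single subpath of $Q_q$. It has at least $\ell/(12R^2)$ edges, so it contains a state of $H_p$. □

### 3.3. Loss-augmented Replanning Between Hubs

A *link* is an unordered pair of distinct states $x\in H_p$ and $x'\in H_{p'}$, where $S=p\cup p'\in\mathcal S$. Then $d(x,x')\le7\lambda\operatorname{diam}S$, so every taut path joining $x$ to $x'$ lies in $Z(S)$. Each $S$ arises from at most 36 choices of $(p,p')$. Consequently, if we choose one taut path for each link, every edge is used at most

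$$\kappa=36R\,(73\lambda^2R^3)^2$$

times. Set $\beta=a/(2\kappa+1)$.

**Lemma 3. A simultaneous margin for all links.** *There are costs $c_2$ with $\rho(c_1,c_2)\le a-\beta$ under which every link has a path of margin $\beta$.*

*Proof.* We maintain a taut path for each link, starting with $c_1$-geodesics. Let $n_e\le\kappa$ be the number of these paths that use $e$, and define

$$c_2(e)=c_1(e)\,e^{-2\beta n_e},\qquad \Phi=\sum_ec_1(e)\sum_{i=1}^{n_e}e^{-2\beta i}.$$

At all times $\rho(c_1,c_2)\le2\beta\kappa=a-\beta$.

Suppose the path $P$ of some link lacks margin $\beta$ under $c_2$. Form loss-augmented costs by multiplying $c_2$ by $e^\beta$ on $P$, and let $Q$ be a geodesic for that link under these costs. They are within distance $a$ of $c_1$, so $Q$ is taut. Moreover $c_2(Q\setminus P)<e^\beta c_2(P\setminus Q)$. Replacing $P$ by $Q$ changes $\Phi$ by

$$e^{-2\beta}c_2(Q\setminus P)-c_2(P\setminus Q)<-(1-e^{-\beta})\,c_2(P\setminus Q)\le-\beta/4.$$

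Since $0\le\Phi\le\lambda n^3$, the process stops after at most $4\lambda n^3/\beta$ replacements. □

### 3.4. Guarantees for Undirected Maps

Call the final link paths, together with all single edges, *words*. There are fewer than $n^2$ words, and each edge lies in at most $\kappa+1$ of them. Set $\theta=\beta/(2\kappa+2)$ and $\nu=2\ln n/\theta$.

**Algorithm 1. Margin perturbation**

1. Build a scaffold (Lemma 1).
2. Lay the roads, obtaining $c_1$ and the hubs (Lemma 2).
3. Replan the links, obtaining $c_2$ and the words (Lemma 3).
4. For each word $X$, draw an independent $\xi_X\in[0,\theta]$ with density proportional to $e^{-\nu\xi_X}$.
5. Put $c_\xi(e)=c_2(e)\exp(-\sum_{X\ni e}\xi_X)$. Return the multiple $\tilde c$ of $c_\xi$ with $\min_e\tilde c(e)/c(e)=1$.

Taking $R\le n^4$, which is always possible, the algorithm uses polynomially many real operations and planner calls. The sets $A_i$ can be found in expected polynomial time by repeated sampling.

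**Theorem 1. Large margins near any cost function.** *For any connected undirected map, any $c:E\to[1,C]$ and any $1/n\le\epsilon\le1/2$, Algorithm 1 always returns costs with $c\le\tilde c\le e^\epsilon c$. For every task and every $\gamma>0$,*

$$\Pr[\text{the task has margin }\gamma\text{ under }\tilde c]\ \ge\ 1-B\gamma,\tag{5}$$

*where*

$$B=\exp\Big(O\big(\sqrt{\ln n\,\ln(J/\epsilon)}\big)\Big).$$

*If the doubling dimension is at most $D$, one can take $B=(J/\epsilon)^{O(D)}$.*

*Proof.* For every $\xi$ we have $\rho(c_2,c_\xi)\le\beta/2$. Hence $\rho(c_1,c_\xi)\le a$ and $\rho(c,c_\xi)\le\epsilon$, which proves the first claim. Each link path keeps margin $\beta/2$, so it is the unique $c_\xi$-geodesic between its ends.

Let $P$ be any $c_\xi$-geodesic. It is taut, so it is covered by at most $h$ spans and edges. For a nonempty span $P[z,y']$, Lemma 2 gives hubs $x$ on $P[y,z]$ and $x'$ on $P[y',z']$. These form a link. By uniqueness, $P[x,x']$ is the word of that link, and it contains the span. Therefore *$P$ is a union of at most $h$ words*. For every path $P$ that is a geodesic for some $\xi$, fix such a set of words, and let $\mathbf v_P$ be its indicator vector.

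Fix a task. We prove (5) with $B=(h+2)\nu$, so we may assume $\gamma\le1/\nu\le\theta$. Let $\Omega_P$ be the set of $\xi$ with all coordinates at most $\theta-\gamma$ for which $P$ is the lexicographically first geodesic of the task.

Adding $\gamma\mathbf v_P$ to $\xi\in\Omega_P$ keeps it in the support of the distribution. It multiplies each cost on $P$ by at most $e^{-\gamma}$ and changes no other cost. Hence $P$ has margin $\gamma$ throughout $\Omega_P+\gamma\mathbf v_P$. In particular $P$ is the unique geodesic there, so these translated sets are disjoint. Each translation multiplies the density by at least $e^{-\nu\gamma h}$. Thus

$$\Pr[\text{margin }\gamma]\ge e^{-\nu\gamma h}\sum_P\Pr[\Omega_P]=e^{-\nu\gamma h}\Pr\big[\max_X\xi_X\le\theta-\gamma\big].$$

For each word,

$$\Pr[\xi_X>\theta-\gamma]=\frac{e^{\nu\gamma}-1}{e^{\nu\theta}-1}\le\frac{2\nu\gamma}{n^2-1}.$$

A union bound now gives (5), with $B=(h+2)\nu=O(hR^{17}J^2/\epsilon)$. The stated bounds follow from Lemma 1, taking $k=\lceil\sqrt{\ln n/\ln(J/\epsilon)}\,\rceil$ in part (b). □

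Averaging (5) shows that, for any distribution over tasks and any $\eta\in(0,1)$, some fixed $\tilde c$ gives margin $\eta/B$ to a $1-\eta$ fraction of the tasks. By (3), costs of size $O(B/\eta)$ fit all of them.

The general bound also holds when $C$ is polynomial in $n$. Subdivide each edge $e$ into $\lfloor c(e)\rfloor$ equal pieces, apply the theorem with $C=2$, and add the pieces back together.

Correlation in the noise is essential. Consider a chain of $H/2$ four-cycles joined at opposite corners, with i.i.d. costs in $[1,e^\epsilon]$. For $\gamma\le\epsilon$, the two sides of each cycle have cost ratio below $e^\gamma$ with probability $\Omega(\gamma/\epsilon)$, independently of the other cycles. So the end-to-end task has margin $\gamma$ with constant probability only if $\gamma=O(\epsilon/H)$.

### 3.5. Consequences for Tie-breaking and Online Learning

**Corollary 1. Isolation with small weights.** *There are random positive integer costs of size $O(B)$ under which each task has a unique geodesic with probability at least $0.99$. All their geodesics are within a factor $e^{2\epsilon}$ of optimal for $c$.*

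*Proof.* Use $\lceil200B\tilde c\rceil$, whose $\rho$-distance from $\tilde c$ is at most $1/(200B)\le\epsilon$. Apply (5) with $\gamma=1/(100B)$. □

For fixed $\epsilon$, this is $O(\log\log n)$ bits per edge on a grid and $O(\sqrt{\log n\log\log n})$ bits on any undirected map. The usual isolation lemma uses $\Theta(\log n)$ bits.

Now let a teacher plan with $\tilde c$, and give the learner one feature per edge. The learner starts at $w_1\equiv1$. In round $i$ it plans $Q_i$ under $w_i$, sees the teacher's path $P_i$, and sets $w_{i+1}=\max(1,\,w_i+\mathbf 1_{Q_i}-\mathbf 1_{P_i})$ coordinatewise.

**Corollary 2. Few errors per edge.** *On any sequence of tasks that have margin $\eta/B$ under $\tilde c$,*

$$\sum_i|P_i\triangle Q_i|=O(|E|B^2/\eta^2).$$

*Proof.* This is the perceptron argument (Collins, 2002). Let $w^*$ be the multiple of $\tilde c$ given by (3), and let $g_i=\mathbf 1_{Q_i}-\mathbf 1_{P_i}$. Then $w_i\cdot g_i\le0$ and $w^*\cdot g_i\ge\|g_i\|^2=|P_i\triangle Q_i|$. Clipping at one does not increase the distance to $w^*$. So $\|w_i-w^*\|^2$ falls by at least $|P_i\triangle Q_i|$ in round $i$. □

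## 4. Limits on the Margin

### 4.1. Grid Maps

The experiments of Ratliff et al. (2006) use two-dimensional grids. There, no choice of terrain or features gives a margin independent of the size of the map.

**Theorem 2. The logarithm is necessary and attainable.**

*(a) Let $b=2\cdot10^5$, $W\ge1$ and $L\ge bW$. On the 4- or 8-connected $L\times L$ grid, for any costs $0<w\le W$ and any goal, the fraction of starts that $w$ fits is at most*

$$\Big(1+\frac1{bW}\ln\frac L{bW}\Big)^{-1}.$$

*(b) On the 4-connected grid with $L\ge4$, some costs in $\{1,2\}$ give margin $1/(26\log_2L)$ to at least a $10^{-4}$ fraction of all tasks.*

Thus fitting every start requires $W=\Omega(L)$, and fitting a constant fraction requires $W=\Omega(\log L)$. By (3), $B=\Omega(\log L)$ is necessary in Theorem 1, and part (b) attains $W=O(\log L)$.

*Proof of (a).* Write $\|\cdot\|$ for the maximum norm. Let $U$ be the set of starts that are fit, which we may assume nonempty. Let $P_s$ satisfy (1) for $s\in U$.

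Form a geodesic tree $T$ toward the goal by letting each state choose, among its optimal successors, one with the largest cost-to-go. By (1), all geodesics from $s\in U$ use only states of $P_s$. Hence the tree path from $s$ is $P_s$.

For $s,s'\in U$, walk from $s$ to $s'$ in at most $2\|s-s'\|$ steps and then follow $P_{s'}$. This walk costs at most $w(P_s)+4W\|s-s'\|$. By (1), $P_{s'}$ merges with $P_s$ within $4W\|s-s'\|$ steps. By symmetry, the distance in $T$ satisfies

$$d_T(s,s')\le8W\|s-s'\|.\tag{6}$$

Let $f(y)=\min_{s\in U}\|y-s\|$ and $\omega=1/(200W)$. We claim that the boundary of every axis-parallel square of side $r\ge1/\omega$ in the grid has a point with $f\ge\omega r$.

Suppose not, and assign to each boundary point $y$ a nearest $\bar y\in U$. For consecutive boundary points we have $\|\bar y-\bar y'\|\le3\omega r$. By (6), the tree path from $\bar y$ to $\bar y'$ stays within $(24W+1)\omega r\le r/8$ of $y$.

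Let $y_0,y_1$ be opposite corners. Each half of the boundary gives a walk in $T$ from $\bar y_0$ to $\bar y_1$, and both walks contain the tree path between these states. Every state on that path is therefore within $r/8$ of both halves, and hence within $r/8$ of $y_0$ or of $y_1$. No path can cross between these two separated regions. This proves the claim.

We now count in two ways. Let

$$\Sigma=\sum\frac1{\|x-y\|\,f(y)},\qquad\text{over }x\in U,\ y\notin U\text{ with }\|x-y\|\le4f(y)/\omega.$$

At most $8j$ points are at distance $j$ from $y$, so each $y$ contributes at most $32/\omega$.

Fix $x\in U$. After reflecting the axes if necessary, the squares $x+[r,2r]^2$ lie in the grid for all integers $1/\omega\le r\le(L-1)/4$. Each has a boundary point where $f$ takes a value $\phi\in[\omega r,2r]$. The $\lceil\phi/2\rceil$ consecutive boundary points starting there have $\phi/2<f<3\phi/2$. They occur in $\Sigma$ together with $x$ and contribute at least $1/(6r)$ in total.

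A point lies on at most four of these boundaries. Summing over $r$, we find that $x$ contributes at least $\frac1{24}\ln(\omega L/8)$. Therefore

$$\frac{L^2-|U|}{|U|}\ge\frac{\omega}{768}\ln\frac{\omega L}8\ge\frac1{bW}\ln\frac L{bW}.\qquad\square$$

*Proof of (b).* Put $\alpha=1/\log_2L$, $K=12/\alpha$, $L_0=1$ and $L_{j+1}=2L_j+\lfloor\alpha L_j\rfloor$. We build trees $T_j$ in $\{0,\dots,L_j-1\}^2$, rooted at the origin, with three properties:

- $T_j$ contains the bottom row and the left column;
- paths from the root move only up and right;
- $d_{T_j}(x,y)\le K\|x-y\|_1$ for all its states $x,y$.

Let $T_0$ be a point. To form $T_{j+1}$, translate $T_j$ into each of the four corners and add three straight bridges. Two extend the bottom rows of the left copies to the roots of the right copies. The third extends the left column of the lower left copy to the root above it.

The first two properties persist. The third is immediate within one copy or one bridge. Between a bridge and an adjoining copy, both distances add through the junction. Any other two states are at least $\alpha L_j$ apart, and their tree distance is at most $4L_{j+1}\le12L_j$.

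Take the largest $j$ with $2L_j\le L$. Then $L_j>L/6$ and $\alpha j\le1$, so $T_j$ has at least $4^j\ge L_j^2e^{-\alpha j}\ge L^2/100$ states. Place $T=T_j\cup(-T_j)$ in the grid. It also has the third property. Give its edges cost 1 and all other edges cost 2.

For $s\in-T_j$ and $t\in T_j$, the tree path $P$ moves only up and right. A rival $Q$ with $i$ edges outside $T$ and $m$ steps down or left has $c(Q)-c(P)=i+2m$.

Replace each maximal run of $Q$ outside $T$ by a tree path. The resulting walk in $T$ has at most $m+Ki$ steps down or left, and it crosses each edge off $P$ equally often in both directions. Hence

$$c(Q\setminus P)\le2i+2(m+Ki)\le(2K+2)\big(c(Q)-c(P)\big).$$

This gives (2) with $\gamma=1/(2K+2)\ge\alpha/26$. □

### 4.2. Acyclic Maps

Theorem 1 uses the ability to travel to a nearby road and back. Without it, the conclusion fails.

**Theorem 3. Polynomial decay on directed maps.** *For every integer $k\ge2$ there are a directed acyclic map with $k^{O(1)}$ states and a set of tasks, all of whose paths have $H=\Theta(k^2)$ steps, such that no costs $0<w\le k/3$ fit 1% of the tasks. Consequently, for $k\ge9C$, no costs in $[1,C]$ give margin $9C/k$ to 1% of the tasks.*

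*Proof.* Put $\ell=2000k$, $m=\ell k^2$ and $p=\ell m^2+1$. Let $v_j=(j,j^2)$ for $1\le j\le m$.

The map has a *cell* $(i,x)$ for each $1\le i\le\ell$ and $x\in\mathbb Z_p^2$. A cell contains $m$ entries, $m$ exits, and $2k$ disjoint *lanes*, each a directed path of $k$ edges. For each cell and each $j$, independently choose a uniformly random pair of distinct lanes. Join entry $j$ to their beginnings, and join their ends to exit $j$. Identify exit $j$ of $(i,x)$ with entry $j$ of $(i+1,x+v_j)$.

There are $N=mp^2$ tasks. Task $(x,j)$ runs from entry $j$ of $(1,x)$ to exit $j$ of $(\ell,x+(\ell-1)v_j)$.

If a path for this task uses exits $j_1,\dots,j_{\ell-1}$ before the last cell, then $\sum_iv_{j_i}\equiv(\ell-1)v_j\pmod p$. Since $p>\ell m^2$, equality holds over the integers, and so $\sum_i(j_i-j)^2=0$. The only freedom is thus a choice between two lanes in each of $\ell$ cells, and $H=\ell(k+2)$. Different tasks depend on different random choices.

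Fix a coloring of all lanes with $k$ colors. Call a task *lucky* if none of its $\ell$ pairs of lanes is monochromatic. A random pair among $2k$ lanes is monochromatic with probability at least $1/(2k)$. So tasks are lucky independently, each with probability at most $e^{-1000}$. The probability of at least $N/100$ lucky tasks is at most $2^Ne^{-10N}$.

There are $k^{2k\ell p^2}\le e^{2N}$ colorings. We can therefore fix the map so that every coloring has fewer than $N/100$ lucky tasks.

Given $0<w\le k/3$, divide $(0,k^2/3]$ into $k$ equal intervals and color each lane by the interval containing its cost. Let $P$ be any path for an unlucky task, and obtain $Q$ by switching lanes at a monochromatic pair. The lane and its two connecting edges each change the cost by at most $k/3$. Hence $w(Q)-w(P)\le k<\mathcal L_P(Q)$, and the task is not fit.

The last statement follows from (3), which also holds for directed maps. □

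## 5. Related and Future Work

The closest general tool is the isolation lemma (Mulmuley et al., 1987), a standard way to make shortest paths unique (Cabello et al., 2013). The translation in the proof of Theorem 1 is a continuous form of Ta-Shma's (2015) proof of that lemma. With single edges as the only words, it gives $B=O(H\log n/\epsilon)$ on any map whose geodesics have at most $H$ steps. Theorem 1 replaces this dependence on $H$ by $n^{o(1)}$ for undirected maps, and Theorem 3 shows that no such improvement exists for directed ones. Condition (2) is the shortest-path case of the stability of Bilu and Linial (2012). Stability is usually assumed of a single instance, whereas we create it for most tasks at once.

Other work reweights graphs to give their geodesics structure. Abraham et al. (2010) generate networks with sparse hubs by making long roads faster, which is the idea behind our schedule. Kosowski and Viennot (2017) weight a grid dyadically to obtain logarithmic skeleton dimension. Feldmann and Filtser (2025) observe that doubling metrics have sparse hubs for approximate geodesics. Lemma 2 concerns exact geodesics, under all small perturbations, close to arbitrary given costs.

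Dorkofikis et al. (2026) use correlated perturbations, small in expectation, to give shortest-path trees low stretch. Kumabe and Yoshida (2023) give randomized approximate planners whose output is Lipschitz in the costs. Bernstein et al. (2023) study the range of weights needed to preserve a given system of geodesics. None of these guarantees is a margin of the form (2).

Several proof ingredients are borrowed. The hierarchy and recursion in Lemma 1(b) follow near-additive spanners (Elkin & Peleg, 2004; Thorup & Zwick, 2006). Lemma 3 uses Rosenthal's (1973) potential and is a multiplicative analogue of Bang's lemma (Bang, 1951; Ambrus, 2022). Theorem 2(a) combines the bottleneck property of tree-like spaces (Manning, 2005) with a count in the spirit of mean porosity (Koskela & Rohde, 1997). Forcing routes by strict convexity, as in Theorem 3, follows Hesse (2003).

Theorem 1 is asymptotic. Its exponents are large, so it does not improve on independent noise at practical map sizes. It also perturbs edge costs freely, which a small feature set may not allow. We have not determined the best exponent of $\log L$ for an arbitrary prescribed terrain on the grid, or the correct power between $H^{-1}$ and $H^{-1/2}$ for directed maps. The main question left open is whether $B$ can be polylogarithmic on every undirected map.

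## References

Abraham, I., Fiat, A., Goldberg, A. V., & Werneck, R. F. (2010). Highway dimension, shortest paths, and provably efficient algorithms. *SODA*.

Ambrus, G. (2022). A generalization of Bang's lemma. arXiv:2201.08823.

Bang, T. (1951). A solution of the "plank problem". *Proceedings of the AMS*, 2, 990–993.

Bernstein, A., Bodwin, G., & Wein, N. (2023). Are there graphs whose shortest path structure requires large edge weights? arXiv:2308.13054.

Bilu, Y., & Linial, N. (2012). Are stable instances easy? *Combinatorics, Probability and Computing*, 21.

Cabello, S., Chambers, E. W., & Erickson, J. (2013). Multiple-source shortest paths in embedded graphs. *SIAM Journal on Computing*, 42.

Collins, M. (2002). Discriminative training methods for hidden Markov models. *EMNLP*.

Dorkofikis, I., Haeupler, B., Probst Gutenberg, M., Roeyskoe, A., Sulser, A., & Zöcklein, G. (2026). Low-stretch spanning trees via smoothed analysis of Dijkstra's algorithm. arXiv:2609.35136.

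Elkin, M., & Peleg, D. (2004). (1+ε, β)-spanner constructions for general graphs. *SIAM Journal on Computing*, 33.

Feldmann, A. E., & Filtser, A. (2025). Highway dimension: a metric view. arXiv:2412.20490.

Hesse, W. (2003). Directed graphs requiring large numbers of shortcuts. *SODA*.

Koskela, P., & Rohde, S. (1997). Hausdorff dimension and mean porosity. *Mathematische Annalen*, 309.

Kosowski, A., & Viennot, L. (2017). Beyond highway dimension: small distance labels using tree skeletons. *SODA*.

Kumabe, S., & Yoshida, Y. (2023). Lipschitz continuous algorithms for graph problems. *FOCS*.

Manning, J. F. (2005). Geometry of pseudocharacters. *Geometry & Topology*, 9.

Mulmuley, K., Vazirani, U. V., & Vazirani, V. V. (1987). Matching is as easy as matrix inversion. *Combinatorica*, 7.

Ratliff, N. D., Bagnell, J. A., & Zinkevich, M. A. (2006). Maximum margin planning. *ICML*.

Rosenthal, R. W. (1973). A class of games possessing pure-strategy Nash equilibria. *International Journal of Game Theory*, 2.

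Ta-Shma, N. (2015). A simple proof of the isolation lemma. *Electronic Colloquium on Computational Complexity*.

Thorup, M., & Zwick, U. (2006). Spanners and emulators with sublinear distance errors. *SODA*.
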